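\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{exa}[defi]{Example}
\newtheorem{asm}[defi]{Assumption}
\newtheorem{alg}{Algorithm}

\title{Slowly Scaling Metric Privacy Can Be Made Pure\\ at Dimension-Free Cost under Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slowly scaling mechanisms have a privacy loss that grows sublinearly in the size of a change to the data. We study them for vector-valued statistics under squared error. Concentrated privacy ordinarily permits much less noise than pure privacy in high dimension. We show that this dependence on dimension disappears when the loss, once it exceeds one, grows at most as a power $p<1$ of the distance between databases.

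For an arbitrary statistic on a countable space of databases, suppose a mechanism has Kullback--Leibler (KL) loss at most $\varphi(t)$ between all databases at distance $t$, where $\varphi$ scales slowly in this sense. We construct a mechanism with pure loss $O_p(\varphi\ln^3(e+\varphi))$ and at most twice the worst-case root mean squared error. For sums of arbitrary vectors, a per-record KL guarantee $\varphi(\|r\|)$ in any norm suffices. An unbiased additive mechanism then matches the worst-case error with pure loss $O_p(\varphi)$, and a volume formula gives the optimal error up to this constant factor in the policy.

No constant depends on the dimension. Neither conversion extends to linear scaling. The constructions are not computationally efficient.
\end{abstract}

\section{Introduction}

Statistical agencies publish summaries of business records while keeping the records themselves confidential. These records differ in size by many orders of magnitude, so differential privacy \cite{DMNS} with a single budget calls for enough noise to hide the largest conceivable business. Per-record zero-concentrated differential privacy (PRzCDP) \cite{SSPM} instead lets the privacy loss be a published function of the record. Finley et al.\ \cite{F} showed that, for one real-valued query, this function can grow sublinearly, and even logarithmically, in the record's influence. They call such mechanisms \emph{slowly scaling}.

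Agencies release many numbers at once, which is the usual reason to choose a concentrated guarantee. For $d$ statistics of bounded Euclidean sensitivity, concentrated privacy needs less noise than pure privacy by a factor of order $\sqrt d$ \cite{BS,HT}. Finley et al.\ use both kinds of guarantee. They ask for further mechanisms, tighter concentrated bounds and an interpretation in terms of hypothesis tests. Two questions lie behind these requests. How accurate can a slowly scaling release of many statistics be? Does a concentrated guarantee make it more accurate?

Earlier results leave both questions open. For linear queries under ordinary pure privacy, volume bounds determine the optimal error within polylogarithmic factors in $d$ \cite{HT,BDKT}. Gaussian noise is nearly optimal among unbiased mechanisms at a small, uniform concentrated budget \cite{NT}. For metric privacy, \cite{BSV} characterizes the error when one metric on a connected space measures both privacy and accuracy, or when accuracy is measured by an ultrametric. The conversions to pure privacy in \cite{BS} and \cite{LWMW} require, respectively, quadratically more records or a failure probability exponentially small in the dimension.

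We show that slow scaling itself permits a conversion to pure privacy, at a cost independent of dimension. A pure guarantee has a direct testing interpretation: a loss of $P$ limits the power of any test to $e^P$ times its level.

Section~\ref{sec:prelim} gives definitions, and Section~\ref{sec:why} explains the effect in a simple case. Sections~\ref{sec:hash} and~\ref{sec:add} develop two classes of mechanisms, one for arbitrary statistics and one for sums. Section~\ref{sec:linear} treats faster scaling, and Section~\ref{sec:concl} concludes.

Our contributions are as follows. Here $\varphi$ is a slowly scaling profile with exponent $p<1$ (Definition~\ref{def:slow}).
\begin{itemize}
\item For any $\R^d$-valued statistic on a countable space of databases, a KL guarantee $\varphi$ between \emph{all pairs} of databases can be replaced by a pure guarantee $C_p\varphi\ln^3(e+\varphi)$. The worst-case root mean squared error at most doubles (Theorem~\ref{thm:hash}).
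\item For sums of arbitrary vectors, a \emph{per-record} KL guarantee $\varphi(\|r\|)$ can be replaced by a pure guarantee $C_p\varphi(\|r\|)$, for every norm. The new mechanism is unbiased and has no larger worst-case error. It matches an explicit lower bound (Theorem~\ref{thm:add}).
\item The condition $p<1$ cannot be dropped. The gap between concentrated and pure privacy is unbounded for linear scaling and polynomial in $d$ for superlinear scaling (Theorem~\ref{thm:linear}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Data Model}
A database $D$ is a finite multiset of records, and a query $q$ maps databases to $\R^d$. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball and $\Pi_F$ for orthogonal projection onto $F$. The variance of a random vector $X$ is $\E|X-\E X|^2$. The covering number $N(A,A')$ is the least number of translates of $A'$ that cover $A$. Constants $C$ and $C_p$ depend only on the exponent $p$ below and may change from line to line.

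\subsection{Privacy Concepts}
Let $R_\alpha$ denote R\'enyi divergence of order $\alpha$, so that $R_1=\KL$.

\begin{defi}[Per-Record Guarantees \cite{SSPM,F}]
Let $P$ be a nonnegative function of the record. Let $D,D'$ range over ordered pairs that differ by the presence of one record $r$. A mechanism $M$ satisfies
\begin{itemize}
\item $P$-PRDP (pure privacy) if $R_\infty(M(D)\|M(D'))\le P(r)$;
\item $P$-PRzCDP if $R_\alpha(M(D)\|M(D'))\le\alpha P(r)$ for all $\alpha>1$;
\item $P$-PRKL if $\KL(M(D)\|M(D'))\le P(r)$.
\end{itemize}
\end{defi}

Each condition implies the next. We include the third because it is all that our conversions need.

We also use \emph{metric} guarantees \cite{CABP}. These bound the divergence between every pair $D,D'$ by a function of a pseudometric $\delta(D,D')$. A natural choice for $\delta$ is the total influence of the records in which the databases differ. The guarantee then protects a company according to its total size, however many records it owns. The mechanisms of \cite{F} have such guarantees, since their loss is bounded by a function of $|q(D)-q(D')|$. For a general mechanism, a slowly scaling metric guarantee is stronger than a per-record one.

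\subsection{Slowly Scaling Profiles}

\begin{defi}\label{def:slow}
A \emph{slowly scaling profile} with exponent $p\in(0,1)$ is an unbounded, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that $\varphi(t)/t$ is nonincreasing on $(0,\infty)$ and $\varphi(t)/t^p$ is nonincreasing on $\{t:\varphi(t)\ge1\}$.
\end{defi}

The generalized Gaussian policy $(t/\sigma)^p$ of \cite{F} is an example. So is the logarithmic policy $c\ln(1+t/\sigma)$, with exponent $c(1-e^{-1/c})$. Their other polylogarithmic policies qualify after taking the maximum with a large enough constant for $t>0$.

\begin{lem}\label{lem:profile}
Such a profile is subadditive, and it is continuous on $(0,\infty)$. For $\lambda\ge1$ we have $\varphi(\lambda t)\le\lambda\varphi(t)$. If $h\ge\max\{1,\varphi(t)\}$, then also $\varphi(\lambda t)\le\lambda^ph$.
\end{lem}
\begin{proof}
All but the last claim follow from the monotonicity of $\varphi(t)$ and $\varphi(t)/t$. For the last, suppose $\varphi(\lambda t)>h$. Then $\varphi(t')=h$ for some $t'\in[t,\lambda t]$, and $\varphi(\lambda t)\le(\lambda t/t')^ph$.
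\end{proof}

\section{Slow Scaling and Pure Privacy}\label{sec:why}

Gaussian noise fails to be purely private because its log-density becomes arbitrarily steep. A log-density that is steep at one point and has small second differences at all scales must keep rising, which a bounded density cannot do. The following form of Marchaud's argument \cite{M} makes this precise.

\begin{prop}[Gaussian Plus Pure Noise]\label{prop:why}
Let $Z=G+W$ with $G\sim N(0,\Gamma)$ nondegenerate and $W$ independent of $G$. Put $\epsilon(w)=\max_\pm R_\infty(W\pm w\|W)$. Fix $r\in\R^d$, and suppose that for each $j\ge0$ we can write $2^jr=u_j+w_j$ with $\frac12u_j^\top\Gamma^{-1}u_j+\epsilon(w_j)\le P_j$. Then
\[R_\infty(Z\pm r\|Z)\le\sum_{j\ge0}2^{-j}P_j.\]
\end{prop}
\begin{proof}
The density $f$ of $Z$ is positive and bounded. Applying Cauchy--Schwarz to the Gaussian mixture gives $f(z+u)f(z-u)\ge e^{-u^\top\Gamma^{-1}u}f(z)^2$. Hence
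\[f(z+2^jr)f(z-2^jr)\ge e^{-2P_j}f(z)^2\quad\text{for all }z.\]
Let $\ell_j=\ln f(z+2^jr)-\ln f(z)$. The last inequality at the point $z+2^jr$ gives $\ell_j\le P_j+\ell_{j+1}/2$. The $\ell_j$ are bounded above, so $\ell_0\le\sum_j2^{-j}P_j$. The same holds for $-r$.
\end{proof}

Here $P_j$ is the usual concentrated bound for a record of size $2^jr$. If $P_j\le2^{jp}P_0$, the mechanism is already pure, with loss $C_pP_0$. A general mechanism need not satisfy any pointwise inequality of this kind, so the next two sections construct replacements for it.

\section{Hashing Mechanisms}\label{sec:hash}

In this section, we convert an arbitrary mechanism $M$ into a pure one. The new mechanism releases a sequence of random hashes of the mean of $M$. Later hashes are longer, and they may be taken from databases farther from the true one. Slow scaling makes their privacy costs summable. Each hash also confines the next choice to a small neighborhood of the current one, so the errors are summable too.

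Each round is an exponential mechanism \cite{MT} with an inverse sensitivity score \cite{AD}. Privatizing a random sketch and then decoding it is the method of \cite{N} and \cite{CSS}. Our hash is a version of universal scalar quantization \cite{Bo}, which we analyze by the variational method used in \cite{CG}. What we add is the chain of sketches across distances and its control by the KL guarantee of $M$.

\begin{asm}\label{as:hash}
The databases form a countable set with a pseudometric $\delta$, and $\varphi$ is a slowly scaling profile with exponent $p$. The mechanism $M$ and the error bound $\sigma(D)>0$ satisfy, for all $D,D'$,
\begin{gather*}
\KL(M(D)\|M(D'))\le\varphi(\delta(D,D')),\qquad \E|M(D)-q(D)|^2\le\sigma(D)^2,\\
|\ln\sigma(D)-\ln\sigma(D')|\le\varphi(\delta(D,D')).
\end{gather*}
\end{asm}

The last condition holds for a constant error bound. It also allows errors that grow with the query value, as those of the transformation mechanisms in \cite{F} do.

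\subsection{The Mechanism}
A \emph{hash of length $k$ and resolution $\rho$} is a random map $H:\R^d\to\{1,\dots,8\}^k$. It is specified by independent standard Gaussian vectors $g_1,\dots,g_k$. The $i$th symbol of $H(a)$ records which of eight equal arcs of the circle contains the angle $2\langle g_i,a\rangle/\rho$ modulo $2\pi$.

Write $\bar q(D)=\E M(D)$. For $j\ge0$, set
\[h_j=2^{j-23},\quad t_j=\sup\{t:\varphi(t)\le h_j\},\quad \rho_j=\tfrac1{48}(j+1)^{-3/2},\quad k_j=\lceil10^7\,2^j/\rho_j^2\rceil.\]
Then $\varphi(t_j)\le h_j$, $t_{j+1}\ge2t_j$, $t_j\to\infty$ and $\sum_j\rho_j\le1/16$. Define the pseudometric $c_j=\min\{1,\delta/t_j\}$. When $t_j=0$, this means the indicator of $\delta>0$. Fix a public database $D_0$ and an enumeration of all databases.

\begin{alg}[Hashing mechanism on input $D$]\label{alg}\leavevmode
\begin{enumerate}
\item Draw $\eta$ from the Laplace distribution of scale $1/8$. Set $s=2\sigma(D)e^\eta$, and let $X_{-1}$ be the set of databases $E$ with $\sigma(E)\le s$.
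\item For $j=0,1,\dots$, draw a fresh hash $H_j$ of length $k_j$ and resolution $\rho_j$. For each string $b$, put
\[X_j(b)=\{E\in X_{j-1}:H_j(\bar q(E)/s)=b\},\qquad S_j(b)=\inf_{E\in X_j(b)}c_j(D,E),\]
with $S_j(b)=1$ if the set is empty. Draw $b_j$ with probability proportional to $e^{-7k_jS_j(b_j)}$, and set $X_j=X_j(b_j)$.
\item Let $\hat E_j$ be the first member of $X_j$ whose distance to $D_0$ is within $1$ of the infimum over $X_j$. Output $\lim_j\bar q(\hat E_j)$, or $0$ if this is undefined.
\end{enumerate}
\end{alg}

\subsection{Privacy and Accuracy}
We need two lemmas.

\begin{lem}[Distance Between Means]\label{lem:means}
Suppose $\mu$ and $\nu$ have variance at most $s^2$ and $\KL(\nu\|\mu)\le h$. Then their means are within $4se^h$ of each other. If $h\le2^{-23}$, they are within $s/16$.
\end{lem}
\begin{proof}
Let the distance be $Rs$, and suppose $R>4$. The ball of radius $2s$ about the mean of $\nu$ has $\nu$-probability at least $3/4$ and $\mu$-probability at most $4/R^2$. Thus $h\ge\frac34\ln(R^2/4)-\ln2$, which gives $R\le4e^h$.

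If $h\le2^{-23}$, Pinsker's inequality gives a coupling $(X,Y)$ with $\Pr(X\ne Y)\le\tau=2^{-12}$. The difference of the means is $\E[(X-Y)\mathbf 1_{X\ne Y}]$. Centering $X$ and $Y$ and applying Cauchy--Schwarz gives $R\le2\sqrt\tau+\tau R$, so $R\le1/16$.
\end{proof}

\begin{lem}[Equal Hashes Imply Close Means]\label{lem:hash}
Let $\mathcal F$ be a family of distributions on $\R^d$ with variance at most $1$. Suppose $\KL(\nu\|\mu)\le h$ for a fixed $\mu$ and all $\nu\in\mathcal F$. Let $H$ have resolution $\rho\le1$ and length $k\ge10^7h/\rho^2$. With probability at least $1-2e^{-k/400}$, any two means of members of $\mathcal F$ that have the same hash are within $\rho$.
\end{lem}
\begin{proof}
Put $\kappa=\rho/2$ and $L=\lceil900/\kappa^2\rceil$, so that $4Lh\le k/400$. Take $\nu,\nu'\in\mathcal F$, and let $\Delta$ be the difference of their means. Let $\xi$ be the average of $L$ independent differences between a draw from $\nu$ and an independent draw from $\nu'$. Let $\xi'$ be an independent copy of $\xi$. Then
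\[\E\xi=\Delta,\qquad\E|\xi-\Delta|^2\le2/L,\qquad\E|\xi-\xi'|^2\le4/L.\]
Let $Q$ be the law of $(\xi,\xi')$, and let $Q_0$ be the corresponding law when all draws come from $\mu$. Then $\KL(Q\|Q_0)\le4Lh$.

Write $|x|_g^2=k^{-1}\sum_i\langle g_i,x\rangle^2$ and $T(x)=k^{-1}\sum_i\cos(\langle g_i,x\rangle/\kappa)$. The mean of $T(x)$ over the $g_i$ is $\bar T(x)=e^{-|x|^2/2\kappa^2}$. With $0/0=0$, define
\[F_1=\frac k4\,\frac{|\xi-\xi'|_g^2}{|\xi-\xi'|^2}-\frac k2\ln2,\qquad F_2=\frac k{10}\bigl(T(\xi)-\bar T(\xi)\bigr)-\frac k{200}.\]
For fixed $(\xi,\xi')$, both $e^{F_1}$ and $e^{F_2}$ have mean at most $1$ over the $g_i$. This follows from the chi-squared moment generating function and Hoeffding's lemma. By Markov's inequality, with probability at least $1-2e^{-k/400}$ we have $\E_{Q_0}e^{F_l}\le e^{k/400}$ for $l=1,2$. This event does not involve $\nu$ or $\nu'$. On it, the Donsker--Varadhan inequality gives, for all pairs at once,
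\[\E_QF_l\le\KL(Q\|Q_0)+\ln\E_{Q_0}e^{F_l}\le k/200.\]

For $l=1$, this shows that the ratio in $F_1$ has $Q$-mean at most $2$. Jensen's inequality and Cauchy--Schwarz then give
\[\E_Q|\xi-\Delta|_g\le\E_Q|\xi-\xi'|_g\le\sqrt{8/L}\le\kappa/10.\]
For $l=2$, it shows that $\E_QT(\xi)\le\E_Q\bar T(\xi)+0.1$. The function $T$ is $1/\kappa$-Lipschitz for $|\cdot|_g$, and $\bar T$ is $1/\kappa$-Lipschitz for $|\cdot|$. Therefore $T(\Delta)\le\bar T(\Delta)+0.3$.

If the two means have the same hash, then $T(\Delta)\ge\cos(\pi/4)>0.7$. Hence $\bar T(\Delta)>0.4$, and $|\Delta|<2\kappa=\rho$.
\end{proof}

\begin{thm}[Pure Guarantees for Arbitrary Statistics]\label{thm:hash}
Under Assumption~\ref{as:hash}, there is a mechanism $M'$ such that, for all $D,D'$ and with $\phi=\varphi(\delta(D,D'))$,
\[R_\infty(M'(D)\|M'(D'))\le C_p\,\phi\ln^3(e+\phi),\qquad\E|M'(D)-q(D)|^2\le4\sigma(D)^2.\]
\end{thm}
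\begin{proof}
Let $\nu_D$ be the output law of Algorithm~\ref{alg}. We show that it is private and usually accurate. We then reweight it to control the second moment.

\emph{Privacy.} Step 1 has pure loss at most $8\phi$. Fix $s$, the hashes and the earlier strings. The scores in round $j$ on inputs $D$ and $D'$ differ by at most $c_j(D,D')$, so this round has loss at most $14k_jc_j(D,D')$. Step 3 is post-processing. The composition bound passes from finite transcripts to the infinite one by the monotone class theorem. The total loss is therefore at most
\[\psi=8\phi+14\sum_jk_jc_j(D,D').\]
Let $\bar\phi=\max\{1,\phi\}$. Lemma~\ref{lem:profile} gives $c_j(D,D')\le\min\{1,\phi/h_j\}$ for every $j$, and
\[c_j(D,D')\le(\phi/\bar\phi)(\bar\phi/h_j)^{1/p}\quad\text{when }h_j\ge\bar\phi.\]
Also $k_j\le Ch_j(j+1)^3$. The terms with $h_j<\bar\phi$ sum to at most $C\phi\ln^3(e+\phi)$: use $c_j\le1$ if $\phi\ge1$, and note that there are only $23$ such terms if $\phi<1$. The other terms sum to at most
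\[C\phi\sum_{j:\,h_j\ge\bar\phi}(j+1)^3(\bar\phi/h_j)^{1/p-1}\le C\phi\ln^3(e+\phi),\]
because $p<1$. Thus $\psi\le C\phi\ln^3(e+\phi)$.

\emph{Accuracy.} With probability $1-2^{-8}$ we have $\sigma(D)\le s\le4\sigma(D)$. Fix such an $s$, and put $E_{-1}=D\in X_{-1}$. We find databases $E_j\in X_j$ with $\delta(D,E_j)\le t_j$ by induction. The string $H_j(\bar q(E_{j-1})/s)$ has score at most $1/2$, since the radii $t_j$ at least double. The chance of drawing a string of score $1$ is then at most $8^{k_j}e^{-7k_j/2}\le e^{-k_j}$. Any other string supplies $E_j$.

Next apply Lemma~\ref{lem:hash} to $H_j$, with $h=2^j$. Let $\mu$ be the law of $M(D)/s$, and let $\mathcal F$ consist of the laws of $M(E)/s$ with $E\in X_{-1}$ and $\delta(D,E)\le t_{j+1}$. Over all rounds, the failures considered so far have total probability at most
\[2^{-8}+\sum_j\bigl(e^{-k_j}+2e^{-k_j/400}\bigr)<1/50.\]
Suppose that none occurs. Since $E_j$ and $E_{j+1}$ both lie in $X_j$, we have $|\bar q(E_{j+1})-\bar q(E_j)|\le s\rho_j$. Lemma~\ref{lem:means} gives $|\bar q(E_0)-\bar q(D)|\le s/16$. So $\bar q(E_j)$ converges to a point within $s/8\le\sigma(D)/2$ of $\bar q(D)$.

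For large $j$ we also have $\delta(D,\hat E_j)\le t_j+2\delta(D,D_0)+1\le t_{j+1}$. Hence $|\bar q(\hat E_j)-\bar q(E_j)|\le s\rho_j$, and the algorithm outputs that same limit. We conclude that
\begin{equation}\label{eq:good}
\nu_D\{z:|z-\bar q(D)|\le\sigma(D)/2\}\ge49/50.
\end{equation}

\emph{Second moment.} With the supremum of the empty set taken as zero, define
\[w_D(z)=\sup\{e^{-4\varphi(\delta(D,E))}:|z-\bar q(E)|\le\sigma(E)/2\}.\]
Let $M'(D)$ have law proportional to $w_D\,\nu_D$. Subadditivity gives $w_D\le e^{4\phi}w_{D'}$, so $M'$ has pure loss at most $2\psi+8\phi$.

Suppose $|z-\bar q(E)|\le\sigma(E)/2$, and put $h=\varphi(\delta(D,E))$. Then $\sigma(E)\le e^h\sigma(D)$, and Lemma~\ref{lem:means} gives $|z-\bar q(D)|\le4.5e^{2h}\sigma(D)$. It follows that $w_D(z)|z-\bar q(D)|^2\le21\sigma(D)^2$ for every $z$. Since $w_D=1$ on the ball in \eqref{eq:good},
\[\E|M'(D)-\bar q(D)|^2\le\bigl(\tfrac14+\tfrac{21}{49}\bigr)\sigma(D)^2\le\sigma(D)^2.\]
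Finally, $|\bar q(D)-q(D)|\le\sigma(D)$.
\end{proof}

\section{Additive Mechanisms}\label{sec:add}

For sums, we can assume only a per-record guarantee, remove the logarithmic factor and obtain an unbiased release. We can also calculate the optimal error.

\begin{asm}\label{as:add}
Records are arbitrary vectors in $\R^d$, databases may have any finite size, and $q(D)=\sum_{r\in D}r$. The policy is $P(r)=\varphi(\|r\|)$. Here $\|\cdot\|$ is any norm, with unit ball $K$, and $\varphi$ is a slowly scaling profile with exponent $p$.
\end{asm}

For $1\le n\le d$, define
\[v_n=\max_{\dim F=n}\left(\frac{\vol_n(\Pi_FK)}{\vol_n(\Pi_FB)}\right)^{1/n},\qquad\tau_n=\sup_{t>0}te^{-\varphi(t)/n},\qquad\cV=\sum_{n=1}^d\frac{\tau_n^2v_n^2}n.\]
The volume numbers $v_n$ describe the norm, and the numbers $\tau_n$ describe the profile.

Volume lower bounds and recursion on subspaces come from Hardt and Talwar \cite{HT}, and the reduction to additive noise follows \cite{BDKT}. Those works use the largest single-dimension bound, whereas $\cV$ sums over dimensions. The comparison of rapidly decaying volume numbers with covering numbers is classical \cite[Chapter~9]{P}; Lemma~\ref{lem:gauss} proves the form we need. Our final noise density is a Lipschitz envelope, as in the extension argument of \cite{BCSZ}.

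\subsection{A Lower Bound for Every Mechanism}

\begin{lem}[Reduction to Additive Noise]\label{lem:red}
Let $P$ be any policy, and let $M$ be a $P$-PRKL mechanism for the sum with mean squared error at most $m<\infty$ on every database. There is a random vector $Z$ with $\E|Z|^2\le m$ and $\KL(Z+r\|Z)\le P(r)$ at every continuity point $r$ of $P$. If every error second-moment matrix of $M$ is at most $\Sigma$, then $\E ZZ^\top\preceq\Sigma$. If $M$ is $P$-PRDP, the conclusion holds with $R_\infty$.
\end{lem}
\begin{proof}
Let $r_1,r_2,\dots$ be distinct and dense among the records. Let $D_N$ contain $r_1,\dots,r_N$ with independent multiplicities, each uniform on $\{1,\dots,N\}$. Let $Z_N$ and $Z_N^i$ be the errors of $M$ on $D_N$ and on $D_N\cup\{r_i\}$. For $i\le N$, their laws are within $1/N$ in total variation. Joint convexity gives $\KL(Z_N^i+r_i\|Z_N)\le P(r_i)$. A pure bound is likewise preserved by mixing.

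The laws of $Z_N$ are tight. Let $Z$ be a weak limit along a subsequence, which is also the limit of $Z_N^i$. Both divergences and all nonnegative quadratic moments are weakly lower semicontinuous. This proves the claims at each $r_i$, and then at every continuity point.
\end{proof}

\begin{lem}[Summed Volume Bound]\label{lem:lower}
Suppose $\KL(Z+r\|Z)\le\varphi(\|r\|)$ for all $r$, and let $\Sigma=\E ZZ^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Then
\begin{equation}\label{eq:lower}
\frac{\tau_n^2v_n^2}n\le\frac{\pi e}2(\lambda_1\cdots\lambda_n)^{1/n}\quad(1\le n\le d),\qquad\text{and}\qquad\cV\le12\,\E|Z|^2.
\end{equation}
\end{lem}
\begin{proof}
Let $F$ attain $v_n$, and let $V$ be uniform on $t\Pi_FK$ and independent of $Z$. By data processing, the mutual information between $V$ and $V+\Pi_FZ$ is at most $\varphi(t)$. The conditional differential entropy of $V$ is at most that of $\Pi_FZ$. By the Gaussian entropy bound and eigenvalue interlacing, this is at most $\frac12\sum_{l\le n}\ln(2\pi e\lambda_l)$. The unit $n$-ball has volume at least $(2/\sqrt n)^n$, so
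\[n\ln\frac{2tv_n}{\sqrt n}-\frac12\sum_{l\le n}\ln(2\pi e\lambda_l)\le\varphi(t).\]
Taking the supremum over $t$ gives the first claim. The second follows from Carleman's inequality, $\sum_n(\lambda_1\cdots\lambda_n)^{1/n}\le e\sum_n\lambda_n$.
\end{proof}

\subsection{Gaussian Envelope Noise}
Let $\gamma_\Gamma$ be the density of $N(0,\Gamma)$. For a bounded set $A$, put
\[W_\Gamma(A)=\int\sup_{a\in A}\gamma_\Gamma(z-a)\,dz.\]
This quantity is monotone in $A$, translation invariant and subadditive over unions. It is multiplicative over products when $\Gamma$ is block diagonal. It does not increase when $\Gamma$ increases, because the supremum of convolutions is at most the convolution of the supremum.

We use three published results. Write $w(A)=\E\sup_{a\in A}\langle G,a\rangle$ for a standard Gaussian $G$.
\begin{itemize}
\item Vitale \cite{V}: $\ln W_I(A)\le w(A)$.
\item Dudley \cite{Du}: $w(A)\le C\int_0^{\operatorname{diam}A}\sqrt{\ln N(A,xB)}\,dx$.
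\item Pisier \cite[Chapter~7]{P}: for each $\beta\in(0,2)$ there is a constant $C_\beta$ with the following property. Every symmetric convex body $A\subset\R^N$ has a centered ellipsoid $\mathcal E$ such that $N(A,s\mathcal E)$ and $N(\mathcal E,sA)$ are both at most $\exp(C_\beta Ns^{-\beta})$ for all $s\ge1$.
\end{itemize}

\begin{lem}[Choice of Covariance]\label{lem:gauss}
Under Assumption~\ref{as:add}, suppose $\cV<\infty$. There is a positive definite $\Gamma$ such that
\[\tr\Gamma\le24\cV,\qquad\Gamma\preceq\Bigl(\max_n\frac{\tau_n^2v_n^2}n\Bigr)I,\qquad\ln W_\Gamma(tK)\le C_p\max\{1,\varphi(t)\}\quad(t>0).\]
\end{lem}
\begin{proof}
Put $\beta=2/(2-p)$ and $\theta=\frac32-\frac1\beta=\frac{1+p}2$. Then $1<\beta<2$ and $p<\theta<1$.

\emph{Construction.} Start with $F_0=\R^d$. Given $F_i$ of dimension $N_i\ge1$, let $\mathcal E_i$ be Pisier's ellipsoid for $\Pi_{F_i}K$, with semi-axes $a_{i,1}\ge a_{i,2}\ge\cdots$. If $N_i\ge2$, choose an integer $n_i\in[N_i/4,N_i/2]$ that minimizes $\tau_nv_n$, and let $F_{i+1}$ be spanned by the $n_i$ longest axes. If $N_i=1$, put $n_i=1$ and $F_{i+1}=\{0\}$, and stop. Let $U_i$ be the orthogonal complement of $F_{i+1}$ in $F_i$. Define
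\[b_i=\tau_{n_i}v_{n_i},\qquad\sigma_i^2=\max_{l\le i}b_l^2/N_l,\qquad\Gamma=\sum_i\sigma_i^2\Pi_{U_i}.\]
The matrix bound is immediate. Since $N_{i+1}\le N_i/2$, we have $\tr\Gamma\le2\sum_ib_i^2$. The sum of $1/n$ over each range of choices is at least $1/4$, and each $n$ lies in at most three ranges. Thus $\sum_ib_i^2\le12\cV$, which gives the trace bound.

Project the covering of $\mathcal E_i$ by translates of $\Pi_{F_i}K$ onto the $n_i$ longest axes, and compare volumes. Since $N_i\le4n_i$, this gives
\begin{equation}\label{eq:axes}
a_{i,1}\cdots a_{i,n_i}\le(Cv_{n_i})^{n_i}.
\end{equation}
Fix $t>0$. Let $h=\max\{1,\varphi(t)\}$ and $u_i=ta_{i,n_i}/(\sigma_i\sqrt{N_i})$. By \eqref{eq:axes}, $u_i\le Ct/\tau_{n_i}$. For $n\ge h$, Lemma~\ref{lem:profile} gives $\varphi(t(n/h)^{1/p})\le n$, and so $\tau_n\ge t(n/h)^{1/p}/e$. Therefore
\begin{equation}\label{eq:decay}
u_i\le C(h/N_i)^{1/p}\qquad\text{whenever }N_i\ge4h.
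\end{equation}

Let $i^*$ be the first index with $u_i\ge1$. We enclose $tK$ in the product of its projections onto $F_{i^*}$ and onto the $U_i$ with $i<i^*$. If there is no such index, we use all the $U_i$. It suffices to bound the sum of $\ln W$ over these factors.

\emph{First case: a space $U_i$ with $u_i<1$.} Write $N=N_i$, $u=u_i$ and $A=t\Pi_{U_i}K/\sigma_i$. Since $\Pi_{U_i}\mathcal E_i\subset a_{i,n_i}B$,
\[\ln N(A,su\sqrt N\,B)\le CNs^{-\beta}\]
for $s\ge1$. The same bound holds for $s<1$, since a unit ball is covered by $(3/s)^N$ balls of radius $s$. Take $s_0=u^{-1/\beta}$, and divide $A$ into at most $e^{CNu}$ pieces of radius $s_0u\sqrt N$. By Dudley's bound, each piece has width at most
\[CuN\int_0^{2s_0}s^{-\beta/2}\,ds\le CNu^\theta.\]
Vitale's bound and subadditivity give $\ln W_I(A)\le CNu^\theta$. By \eqref{eq:decay}, the total over these factors is at most
\[C\sum_{N_i<4h}N_i+C\sum_{N_i\ge4h}N_i(h/N_i)^{\theta/p}\le Ch.\]
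The last step uses $\theta>p$ and $N_{i+1}\le N_i/2$.

\emph{Second case: the space $F_i$ with $i=i^*$.} Write $N=N_i$ and $n=n_i$. Since $u_i\ge1$, \eqref{eq:decay} gives $N\le Ch$. On this space $\Gamma\succeq\sigma_i^2I$, so it suffices to bound $W_I(A)$ for $A=t\Pi_{F_i}K/\sigma_i$.

This set is covered by $e^{CN}$ translates of an ellipsoid with semi-axes $x_l\sqrt N$, where $x_l=ta_{i,l}/(\sigma_i\sqrt N)$. The $x_l$ are nonincreasing, and $x_n=u_i\ge1$. By \eqref{eq:axes} and the definition of $\tau_n$,
\[\sum_{l\le N}\ln\max\{1,x_l\}\le4\sum_{l\le n}\ln x_l\le4n\ln\frac{Ct}{\tau_n}\le Cn+4\varphi(t).\]
By comparing volumes, the ellipsoid is covered by $3^N\prod_l\max\{1,x_l\}$ balls of radius $\sqrt N$. Each ball has width at most $N$. Hence $\ln W_I(A)\le Ch$.
\end{proof}

\begin{lem}[The Envelope]\label{lem:env}
With $\Gamma$ as in Lemma~\ref{lem:gauss}, there is a symmetric random vector $Z$ with $\Cov Z\preceq\Gamma/288$ and $R_\infty(Z+r\|Z)\le C_p\varphi(\|r\|)$ for all $r$.
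\end{lem}
\begin{proof}
Change coordinates so that $\Gamma=I$, and write $\gamma=\gamma_I$. Let $C_0$ be the constant in Lemma~\ref{lem:gauss}. Put $L=3C_0+1$ and
\[f(z)=\sup_{r\in\R^d}\gamma(z-r)e^{-L\varphi(\|r\|)}.\]
The function $f$ is even and $\int f\ge1$. Subadditivity gives $f(z+r)\le e^{L\varphi(\|r\|)}f(z)$.

For $j\ge0$, let $A_j=\{r:\varphi(\|r\|)\le j+1\}$ and $f_j(z)=\sup_{r\in A_j}\gamma(z-r)$. Then $f\le\sum_je^{-Lj}f_j$, and $W_j:=\int f_j\le e^{C_0(j+1)}$. In particular, $f$ is integrable.

Let $R$ be the Euclidean radius of $A_j$. This set contains a segment of length $2R$, so $W_j\ge1+2R/\sqrt{2\pi}$ and $1+R\le2W_j$. Take a unit vector $y$ and $\lambda=1/(1+R)$. Completing the square gives
\[\int e^{\pm\lambda\langle y,z\rangle}f_j(z)\,dz\le e^{\lambda^2/2+\lambda R}W_j\le eW_j.\]
Since $x^2\le2\cosh x$, we get $\int\langle y,z\rangle^2f_j\le8eW_j^3$. Summing over $j$ shows that the density proportional to $f$ has covariance at most $CI$.

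Divide this noise by a constant large enough to bring its covariance below $I/288$. By Lemma~\ref{lem:profile}, the privacy loss is multiplied by at most that constant.
\end{proof}

\subsection{Optimality}

\begin{thm}[Optimal Slowly Scaling Sums]\label{thm:add}
Let Assumption~\ref{as:add} hold.
\begin{enumerate}
\item Every $P$-PRKL mechanism, and hence every $P$-PRzCDP mechanism, has worst-case mean squared error at least $\cV/12$.
\item If $\cV<\infty$, an unbiased additive mechanism satisfies $C_pP$-PRDP with mean squared error at most $\cV/12$.
\item Suppose a $P$-PRKL mechanism has $\E[(M(D)-q(D))(M(D)-q(D))^\top]\preceq\Sigma$ for all $D$. Then an unbiased additive mechanism satisfies $C_pP$-PRDP with covariance at most $\Sigma$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 follows from Lemmas~\ref{lem:red} and~\ref{lem:lower}. Part 2 follows from Lemmas~\ref{lem:gauss} and~\ref{lem:env}.

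For part 3, apply Lemma~\ref{lem:red}. The case $n=d$ of \eqref{eq:lower} shows that $\Sigma$ is invertible. Change coordinates so that $\Sigma=I$; this only changes the norm. Now \eqref{eq:lower} gives $\tau_n^2v_n^2/n\le5$ for every $n$. Lemma~\ref{lem:gauss} yields $\Gamma\preceq5I$, and Lemma~\ref{lem:env} completes the proof.
\end{proof}

Part 3 preserves the error bound for every linear combination of the released totals at once. If each record belongs to one of several disjoint groups, the theorem applies within each group, and the resulting mechanisms compose in parallel.

The theorem also holds for nonnegative records when the norm depends only on the absolute values of the coordinates. In that case $K\subset K_+-K_+$, where $K_+$ is the nonnegative part of $K$. The Rogers--Shephard inequality gives $\vol_n(\Pi_FK)\le4^n\vol_n(\Pi_FK_+)$. Applying the proof of Lemma~\ref{lem:lower} to $K_+$ replaces $12$ by $192$, and the noise is rescaled accordingly.

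\begin{cor}[Power Policies]
Under Assumption~\ref{as:add} with $P(r)=\|r\|^p$, the optimal worst-case mean squared errors under $P$-PRDP, $P$-PRzCDP and $P$-PRKL are all within a factor $C_p$ of $\sum_{n=1}^dn^{2/p-1}v_n^2$.
\end{cor}
\begin{proof}
Here $\tau_n=(n/(ep))^{1/p}$. Multiplying the noise in part 2 by $C_p^{1/p}$ restores the policy $P$.
\end{proof}

\begin{exa}
For the Euclidean norm, $v_n=1$ and the optimal error under $P(r)=|r|^p$ has order $d^{2/p}$. For an ellipsoid with semi-axes $l^{-1/p}$, $1\le l\le d$, we have $v_n=(n!)^{-1/(np)}$. Under $P(r)=\|r\|^p$, each $\tau_n^2v_n^2$ is then bounded, but the optimal error has order $\ln(2d)$. Summing over dimensions is therefore necessary.

For the logarithmic profile $c\ln(1+t)$, we have $\tau_d=\infty$ when $c<d$. No mechanism with bounded mean squared error then exists, in any norm.
\end{exa}

\section{Linear and Faster Scaling}\label{sec:linear}

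We now show that concentrated privacy regains its advantage as soon as the policy scales linearly.

\begin{thm}\label{thm:linear}
Consider sums of arbitrary vectors in $\R^d$. Call a mechanism \emph{$A$-pure} if each record with $\|r\|\le1$ has pure loss at most $A\|r\|$.
\begin{enumerate}
\item For $d=2^{J+1}-2$, there is a norm for which an additive mechanism satisfies $\|r\|$-PRzCDP with mean squared error at most $121J$. Every $A$-pure mechanism has worst-case mean squared error at least $J^2/(25A^2)$.
\item For $1<p\le2$ and every $d$, there is a norm for which an additive mechanism satisfies $\|r\|^p$-PRzCDP with mean squared error at most $121$. Every $A$-pure mechanism has worst-case mean squared error at least $d^{2-2/p}/A^2$.
\end{enumerate}
\end{thm}
\begin{proof}
On $\R^n$, let $Y_n=G+W$. Here $G\sim N(0,I/n)$, and $W$ is independent with density proportional to $e^{-n\sqrt{|z|}}$. The variable $\sqrt{|W|}$ is gamma distributed with shape $2n$ and rate $n$, so $\E|Y_n|^2\le121$. By post-processing from either summand, a shift $x$ has concentrated loss at most $n\min\{|x|^2/2,\sqrt{|x|}\}$.

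For part 1, divide the coordinates into blocks of sizes $n_i=2^i$, $1\le i\le J$. Put $\|r\|=5\max_in_i|r_i|$, and add an independent $Y_{n_i}$ to each block. With $t=\|r\|/5$, the loss is at most
\[\sum_{n_i\le t}\sqrt{n_it}+\sum_{n_i>t}\frac{t^2}{2n_i}\le5t.\]
For part 2, use $Y_d$ and $\|r\|=d^{1/p}|r|$. The loss is at most $d|r|^p=\|r\|^p$.

For the lower bounds, apply Lemma~\ref{lem:red} to an $A$-pure mechanism with finite error, and add Gaussian noise of arbitrarily small variance. The resulting $Z$ has a smooth positive density $f$. Its score $X=\nabla\ln f(Z)$ has dual norm at most $A$. Integration by parts gives $\E\langle X_i,Z_i\rangle=-n_i$ on each block.

In part 1, the dual bound reads $\sum_i|X_i|/n_i\le5A$. Hence
\[J\le\E\sum_i\frac{|X_i|\,|Z_i|}{n_i}\le5A\,\E|Z|.\]
In part 2, it reads $|X|\le Ad^{1/p}$, so $d\le Ad^{1/p}\,\E|Z|$. Both claims follow from $\E|Z|^2\ge(\E|Z|)^2$.
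\end{proof}

The same proof applies to rational records, since Lemma~\ref{lem:red} uses only a dense set. These additive mechanisms also have metric guarantees for $\delta(D,D')=\|q(D)-q(D')\|$. So neither Theorem~\ref{thm:hash} nor Theorem~\ref{thm:add} extends to $p=1$ with constants independent of dimension.

\section{Conclusion}\label{sec:concl}

When the privacy loss scales slowly in the distance between databases, concentrated and KL guarantees offer no dimension-dependent gain in squared error over pure guarantees. The hashing mechanisms show this for arbitrary vector statistics, at a cost polylogarithmic in the loss. The additive mechanisms show it for sums under any norm, at constant cost, and they attain the summed volume bound $\cV$.

Three questions remain. We do not know whether the factor $\ln^3(e+\varphi)$ in Theorem~\ref{thm:hash} can be removed. Our main theorems do not cover per-record guarantees for records confined to a general nonconvex set of directions, as in overlapping tabulations; there, Proposition~\ref{prop:why} handles only Gaussian plus pure noise. Finally, our constants are large and we give no efficient samplers, so practical versions of these mechanisms are left to future work.

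\end{document}
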